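\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\begin{document}
\mainmatter
\title{A Logarithmic Approximation Threshold for Non-preemptive
Multiprocessor Jobs with Chordal and Perfect Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation Threshold for Dedicated Multiprocessor Jobs}
\institute{}
\maketitle

\begin{abstract}
We study non-preemptive scheduling of $n$ multiprocessor jobs on dedicated
processors, at fixed speeds or under an energy budget. When the conflict graph
is perfect, the makespan and the total weighted completion time can be
approximated within a factor $O(\log n)$. We prove that this is essentially
optimal: under the Exponential Time Hypothesis, no polynomial time algorithm
achieves a factor $O(\log^{1-\varepsilon} n)$. The bound holds even when the
processors form a tree and every job occupies a subtree. This determines, up to
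a factor $(\log n)^{o(1)}$, the approximability of interval coloring of chordal
graphs and of non-preemptive sum multicoloring of perfect graphs.
\end{abstract}

\section{Introduction}

A set of jobs $\mathcal J=\{1,\dots,n\}$ has to be executed without preemption
on $m$ processors. Job $j$ has a weight $w_j>0$ and holds all processors of a
given nonempty set $fix_j$ while it runs. Two jobs \emph{conflict} if their sets
intersect, and conflicting jobs may not overlap in time. We minimize the
makespan $C_{\max}$ or the total weighted completion time $\sum w_jC_j$.

In the classic model the duration $p_j$ of each job is given. In the speed
scaling model, job $j$ has work $W_j$ on each of its processors, and a processor
running at speed $s$ draws power $s^\alpha$, where $\alpha>1$ is a fixed
rational number. Executing $j$ in time $d$ then costs energy
$|fix_j|W_j^\alpha d^{1-\alpha}$. The scheduler chooses the durations, subject
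to a budget $E$ on the total energy. For the second criterion the two problems
are denoted by $P|fix_j|\sum w_jC_j$ and $P|fix_j,energy|\sum w_jC_j$, and
similarly for the makespan.

These problems contain graph coloring, so they are hard to approximate even with
equal durations. To see what difficulty is caused by \emph{non-preemption}, one
should look at conflict graphs for which coloring is easy. A graph is
\emph{perfect} if the chromatic number of each induced subgraph equals its
clique number. The basic example for us is a \emph{tree instance}: the
processors are the nodes of a tree network, and each set $fix_j$ is connected.
The conflict graphs of tree instances are exactly the chordal
graphs~\cite{Gavril}, and they are perfect.

\section{Previous Research}

Kononov and Kovalenko~\cite{KK} studied the total completion time of
multiprocessor jobs under an energy budget. For two dedicated processors they
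obtained a $2^{(2\alpha-1)/(\alpha-1)}$-approximation. Their algorithm builds a
preemptive schedule and then removes the preemptions at the cost of a factor
$2$. Two processors form the smallest nontrivial tree, and our starting point is
the question whether a constant factor remains possible in larger systems.

At fixed speeds, the makespan problem is known as interval coloring, and the
total completion time problem as non-preemptive sum multicoloring. On perfect
graphs, unit jobs and preemptive jobs are well understood: the makespan can be
minimized in polynomial time~\cite{GLS}, and the sum of completion times has
constant factor approximations~\cite{BBHST,BHKSS,GHKS}. Constant factors are
also known for arbitrary non-preemptive jobs when the tree is a path. The
makespan problem is then dynamic storage allocation, which has a
$(2+\varepsilon)$-approximation~\cite{BKKRT}, and the sum criterion is treated
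in~\cite{GHKS}.

For chordal and perfect graphs only logarithmic factors are known, due to Bar-Noy
et al.~\cite{BHKSS} and Pemmaraju, Penumatcha and Raman~\cite{PPR}. The latter
paper points out that no constant factor is available. All lower bounds that we
know of are small constants. For example, open shops have perfect conflict
graphs, which gives the bound $5/4$ for the makespan~\cite{W}, recently raised
to $4/3$~\cite{OS}.

\subsubsection*{Our results.}
Assuming the Exponential Time Hypothesis (ETH), we rule out the ratio
$O(\log^{1-\varepsilon}(n+m))$, both at fixed speeds and under an energy budget,
for
\begin{itemize}
\item criteria $C_{\max}$ and $\sum w_jC_j$ on tree instances
(Theorem~\ref{th:tree}, the main result),
\item the unweighted criterion $\sum C_j$ on perfect conflict graphs
(Theorem~\ref{th:perfect}).
\end{itemize}
Without any hypothesis, we show that removing preemptions on a tree may cost a
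factor $\Omega(\log n/\log\log n)$. We also extend the $O(\log n)$ upper bound
to speed scaling by standard rounding techniques (Theorem~\ref{th:alg}). The
same algorithm gives a constant factor for two-processor jobs on any number of
processors, which was asked for in~\cite{KK}.

The hardness proof builds on several earlier ideas. Leaving a few short jobs
behind to obstruct long ones is the fragmentation argument from online storage
allocation~\cite{Robson,LNO}. Mastrolilli and Svensson~\cite{MS} used widely
separated time scales to encode coloring in job shops. The use of zero knowledge
to obtain a coloring is due to Feige and Kilian~\cite{FK}, and our masking
gadget is a protocol of the type introduced in~\cite{FKN}. Subexponential
reductions from random sets of clauses appear in~\cite{CCK,DM}, and list
soundness of direct products in~\cite{GRS}. The new task is to realize such a
reduction inside a chordal graph.

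\section{Jobs on a Tree of Processors}

This section is devoted to the following theorem.

\begin{theorem}\label{th:tree}
Assume ETH and let $0<\varepsilon<1$. None of the problems $P|fix_j|C_{\max}$,
$P|fix_j|\sum w_jC_j$, $P|fix_j,energy|C_{\max}$ and
$P|fix_j,energy|\sum w_jC_j$ has a polynomial time
$O(\log^{1-\varepsilon}(n+m))$-approximation algorithm, even on tree instances.
\end{theorem}

The reduction passes through an intermediate object. A \emph{blocking tree} of
height $h$ and width $g$ is a rooted tree with levels $1,\dots,h$, in which
nodes of the same level have the same number of children. The root has level
$1$. Every node contains $g$ \emph{items}, and every item \emph{blocks} some set
of proper descendants of its node. This set is arbitrary and need not be
connected.

A set of items is \emph{independent} if it has at most one item in each node and
none of its items blocks the node of another. Its \emph{value} is the expected
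number of its items on a uniformly random root-to-leaf path. We write $\sigma$
for the maximum value of an independent set, and $\chi$ for the minimum number
of independent sets that partition all items.

We first turn a blocking tree into a scheduling instance whose optimum lies
between $\Omega(gh/\sigma)$ and $2\chi$. We then show that it is hard to
distinguish $\chi\le 8g$ from $\sigma\le h^{o(1)}$.

\subsection{From Blocking Trees to Schedules}

The \emph{load} of a processor is the total duration of the jobs that use it.

\begin{lemma}\label{l:compile}
Given a blocking tree with $\nu$ nodes, height $h\ge2$ and width $g$, one can
construct a tree instance with $n+m\le \nu g\,(h+\log g)^{O(h)}$, in time
polynomial in this bound. Its weights sum to $1$, and it has the following
properties.
\begin{itemize}
\item[(a)] Every processor has load at most $3g$.
\item[(b)] There is a schedule of length at most $2\chi$.
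\item[(c)] Let $\beta>0$. If a set of jobs of total weight $w$ is scheduled in
$[0,T]$, and each of them runs for time at least $\beta p_j$, then
$T\ge \beta wgh/(2\sigma+2)$.
\end{itemize}
\end{lemma}

Each item will become a bundle of short jobs, and deeper levels will have longer
jobs. A bundle is thinned pseudo-randomly as it extends down the tree, so that
it is too sparse to obstruct the jobs it meets. At a blocked node we omit the
last thinning step, and the bundle is then dense enough to obstruct them.

\medskip
\noindent\textbf{Proof.} Let $q$ be a power of two with $2h^3\le q<4h^3$. Jobs
of level $i$ will have duration $\lambda_i=q^{-3-2(h-i)}$. A \emph{slot} of
level $i$ is an interval $[s\lambda_i,(s+1)\lambda_i)$ with integer $s\ge 0$.
Slots of different levels are nested or disjoint.

\smallskip
\emph{Hash functions.} Put $\kappa=\lceil\log_2g\rceil+2h\log_2q$. Let
$\mathbb F$ be a field of characteristic two with
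$\kappa q^4\le|\mathbb F|<2\kappa q^4$, and fix a map
$\psi:\mathbb F\to\{0,\dots,q^3-1\}$ whose fibers have equal size. A \emph{key}
is a string of at most $\kappa$ bits, viewed as a polynomial $f$ over
$\mathbb F$ with coefficients $0$ and $1$. For a \emph{seed}
$\omega=(z,z_1,z_2)\in\mathbb F^3$ put $H_\omega(f)=\psi(z_1f(z)+z_2)$.

Let the seed be uniformly random. For every fixed $z$, each hash value is
uniform. Two different keys of equal length agree at $z$ with probability at
most $q^{-4}$, and for all other $z$ their hash values are independent. Hence,
if we prescribe their hash values modulo $1/\theta$, where
$\theta\in\{q^{-2},q^{-3}\}$, both prescriptions hold with probability at most
\begin{equation}\label{e:hash}
\theta^2+q^{-4}\theta\le\theta^2(1+1/q).
\end{equation}

\emph{Processors.} The processors of level $i$ are the tuples
$A=(a,\omega_2,\dots,\omega_i)$, where $a$ is a node of level $i$ and the
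$\omega_s$ are seeds. The parent of $A$ is obtained by replacing $a$ with its
parent and deleting the last seed. Let $m_i$ be the number of processors of
level $i$.

\smallskip
\emph{Jobs.} Number the items of each node from $0$ to $g-1$. For each processor
$A$ as above and each item $u$ of $a$, we \emph{create at $A$} a bundle of jobs
\[
(u,x_{i+1},\dots,x_{h+1}),\qquad 0\le x_{i+1}<q^3,\qquad
0\le x_s<q^2\ \ (s\ge i+2).
\]
Each has duration $\lambda_i$ and weight $\lambda_i/(ghm_i)$. A bundle contains
$1/\lambda_i$ jobs, so all weights sum to $1$.

Such a job is \emph{alive} at $A$. Let $B$ be a processor of level $s$ with node
$b$ and last seed $\omega_s$, and suppose that the job is alive at the parent of
$B$. Then it is alive at $B$ if
\begin{equation}\label{e:alive}
x_s\equiv H_{\omega_s}(u,x_{s+1},\dots,x_{h+1}),
\end{equation}
modulo $q^3$ for $s=i+1$ and modulo $q^2$ otherwise. The job \emph{uses} $B$ if
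it is alive at $B$ or $u$ blocks $b$. It also uses $A$, and no other processors.
Thus its processors form a subtree with root $A$. We have
$m\le\nu|\mathbb F|^{3h}$ and $n\le mgq^{2h+1}$, which gives the size bound.

Consider a descendant $B$ of $A$ of level $l>i$. For a job alive at $B$,
condition~\eqref{e:alive} determines $x_l,x_{l-1},\dots,x_{i+1}$ from
$(u,x_{l+1},\dots,x_{h+1})$. Therefore
\begin{equation}\label{e:count}
\text{exactly }\ q^{2(h+1-l)}=\frac1{q\lambda_l}\
\text{ jobs of each bundle of $A$ are alive at $B$.}
\end{equation}

\emph{Property (a).} The jobs created at a processor $B$ and at its parent have
total duration at most $2g$. Every other job using $B$ is alive at the parent.
By~\eqref{e:count}, each higher ancestor contributes at most $g/q$, and
$hg/q\le g$.

\smallskip
\emph{Property (b).} Color the items with $\chi$ colors so that each color class
is independent. Reserve the window $[2c-2,2c)$ for color $c$. We visit the
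processors from the root down and put every job into a slot of its level.

Consider a processor $B$ of level $l$ with node $b$, and an item $v$ of $b$ of
color $c$. Each proper ancestor of $b$ has at most one item of color $c$, and
this item does not block $b$. So the earlier jobs that lie in window $c$ and use
$B$ are alive at $B$. By~\eqref{e:count} there are at most
$h/(q\lambda_l)\le1/\lambda_l$ of them. Each meets one of the $2/\lambda_l$
slots of level $l$ in the window, and we put the bundle of $v$ into the
remaining slots. Different items of $b$ use different windows. The schedule is
feasible, because two intersecting subtrees both contain the deeper of their
roots.

\smallskip
\emph{Property (c).} Stretch the schedule by the factor $2/\beta$ and put
$T'=2T/\beta$. Every scheduled job now covers a slot of its level. Shrink the
job to that slot.

Choose a uniformly random root-to-leaf path $A_1,\dots,A_h$ of processors. This
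amounts to choosing a random path $a_1,\dots,a_h$ in the blocking tree and
independent seeds $\omega_2,\dots,\omega_h$. Let $Z(t)$ be the number of jobs
created on the path that run at time $t$. Let $Y(t)$ be the number of pairs of
these jobs in which the item of one blocks the node of the other. By the choice
of weights,
\begin{equation}\label{e:mass}
\mathbb E\int_0^{T'}Z(t)\,dt=wgh.
\end{equation}
Fix $t$ and all the seeds. Each node $a$ then corresponds to one processor, and
at most one job created there runs at time $t$. Collect the items of these jobs
over all nodes $a$, and discard those whose node is blocked by a collected item.
What remains is independent, and on any path at most $Y(t)$ items were
discarded. Hence
\begin{equation}\label{e:ZY}
\mathbb E Z(t)\le\sigma+\mathbb E Y(t).
\end{equation}

To bound $Y$, fix levels $i<l$, a slot $I\subseteq[0,T']$ of level $l$, the path
$a_1,\dots,a_h$ and the seeds $\omega_2,\dots,\omega_i$. Let $X$ be the set of
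jobs that are created at $A_i$, lie in $I$, and have items blocking $a_l$. Then
$\lambda_i|X|\le\lambda_l$. The triple $(i,l,I)$ contributes at most
$\lambda_i|X|$ to $\int Y$. If some job of $X$ is alive at $A_{l-1}$, it uses
$A_l$. In that case no job created at $A_l$ occupies $I$, and the contribution
is zero. So we may assume that $X\ne\emptyset$ and $l\ge i+2$.

Over the remaining seeds, each job of $X$ is alive at $A_{l-1}$ with probability
$\eta=q\lambda_i/\lambda_l$. Two different jobs that agree in
$(u,x_l,\dots,x_{h+1})$ are never both alive there. Any other two have different
keys at all steps $s=i+1,\dots,l-1$. By~\eqref{e:hash}, they are both alive with
probability at most $\eta^2(1+1/q)^h\le\eta^2(1+2h/q)$. So the number of alive
jobs has mean $\mu=\eta|X|$ and variance at most $\mu+2h\mu^2/q$. By Chebyshev's
inequality, the expected contribution of $(i,l,I)$ is at most
\[
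\lambda_i|X|\left(\frac1\mu+\frac{2h}q\right)\le\frac{3h\lambda_l}{q}.
\]
There are at most $h^2/2$ pairs $i<l$, and at most $T'/\lambda_l$ slots $I$ for
each. Therefore $\mathbb E\int Y\le 3h^3T'/(2q)\le T'$. Together
with~\eqref{e:mass} and~\eqref{e:ZY} this gives $wgh\le(\sigma+1)T'$. \qed

\medskip
Property (c) tolerates both omitted and accelerated jobs. This lets us treat all
four problems at once.

\begin{lemma}\label{l:opt}
Suppose that an instance with weights summing to $1$ has properties (b) and (c).
In polynomial time one can choose works and an energy budget so that the
durations $p_j$ are within the budget and, for each of the four problems,
\[
\frac{\beta gh}{16(\sigma+1)}\le OPT\le2\chi,
\]
where $\beta>0$ depends only on $\alpha$.
\end{lemma}

\noindent\textbf{Proof.} Let $W_j$ be the power of two with
$w_j\le|fix_j|W_j^\alpha p_j^{1-\alpha}<2^\alpha w_j$, and put
$E=2^{\lceil\alpha\rceil}$. The durations $p_j$ respect the budget. Since
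$\sum w_jC_j\le C_{\max}$, the upper bound follows from (b).

Put $\beta=(4E)^{-1/(\alpha-1)}<1$ and take any feasible schedule. A job running
for less than $\beta p_j$ consumes energy greater than $4Ew_j$, so such jobs
have total weight below $1/4$. At fixed speeds there are none. Let $T$ be the
first moment at which the completed jobs have weight at least $1/2$. Property
(c) with $w\ge 1/4$ gives $T\ge\beta gh/(8\sigma+8)$. The jobs with $C_j\ge T$
have weight at least $1/2$, so $C_{\max}\ge\sum w_jC_j\ge T/2$. \qed

\begin{corollary}\label{c:pmtn}
For each of the four problems there are arbitrarily large tree instances on
which the non-preemptive optimum exceeds the preemptive one by a factor
$\Omega(\log n/\log\log n)$.
\end{corollary}

\noindent\textbf{Proof.} Take a path of $h$ nodes with $g=1$, in which every
item blocks all its proper descendants. Then $\sigma=1$, $n\le h^{O(h)}$, and
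the non-preemptive optimum is $\Omega(h)$. By (a) there is a preemptive schedule
of length $3$: visit the processors from the root down, and give each job
created at the current processor time in $[0,3]$ that is still free there. \qed

\subsection{From Formulas to Blocking Trees}

We use the nearly linear PCP theorem of Dinur~\cite{Dinur}, combined with the
standard reduction to bounded occurrences~\cite{PY,Feige}. There are constants
$\delta>0$, $D\ge2$, $c\ge 1$ and a polynomial time algorithm that maps a 3-CNF
formula with $n_0$ clauses, for large $n_0$, to a 3-CNF formula $\varphi$ with
$M$ clauses such that:
\begin{itemize}
\item $n_0\le M\le n_0\log^cn_0$, every clause has three distinct variables, and
every variable occurs in at least one and at most $D$ clauses;
\item if the input is satisfiable, then so is $\varphi$ (the \emph{positive}
case);
\item otherwise every assignment violates at least $\delta M$ clauses of
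$\varphi$ (the \emph{negative} case).
\end{itemize}
By the sparsification lemma~\cite{IPZ}, ETH excludes time $2^{o(n_0)}$ for
3-SAT. So under ETH the two cases cannot be distinguished in time
$2^{O(M/\log^{c+1}M)}$. Below, $M$ is sufficiently large.

\begin{lemma}\label{l:hard}
In time $2^{O(M/\log^{c+1}M)}$ one can construct from $\varphi$ a blocking tree
with $h=M/\log^{O(1)}M$, $h=O(M/\log^{c+2}M)$ and $g=2^{O(h)}$, such that
$\chi\le8g$ in the positive case and $\sigma\le2^{O((\log\log M)^2)}$ in the
negative case.
\end{lemma}

\noindent\textbf{Proof.} Items will carry partial assignments, and nodes will
carry lists of forbidden patterns. Restrictions of one global assignment contain
few patterns and leave many nodes unblocked. In the negative case, even a small
collection of partial assignments contains so many patterns that almost every
later node is blocked.

\smallskip
\emph{Step 1: masking the formula.} We replace $\varphi$ by a system of
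constraints. For each variable $x$ of $\varphi$ introduce bits $y'_x,y''_x$. For
each clause $K$ introduce a permutation $\pi_K$ of $\{0,1\}^3$ and two vectors
$z'_K,z''_K\in\{0,1\}^3$. Let $f_K\in\{0,1\}^3$ be the assignment that falsifies
$K$. The three constraints of $K$ are
\[
z'_K=\pi_K(y'|_K),\qquad z''_K=\pi_K(y''|_K\oplus f_K),\qquad z'_K\ne z''_K.
\]
If all three hold, then $y'\oplus y''$ satisfies $K$. So in the negative case
every assignment violates at least $\delta M$ of the $3M$ constraints.

From now on, ``variable'' means a variable of this system. Pad each variable
with an unconstrained coordinate so that it has exactly $R=8!$ values. The
number $N$ of variables satisfies $3M\le N\le9M$. Each constraint has at most
five variables, and each variable lies in at least one and at most $D$
constraints. A constraint has $R^5/8$ or $7R^2/8$ satisfying assignments, and
both numbers divide $R^5$.

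Call variables and constraints \emph{objects}. The \emph{support} of $y'_x$ and
$y''_x$ is $\{x\}$. The support of $\pi_K,z'_K,z''_K$ and of the constraints of
$K$ is the set of the three variables of $\varphi$ in $K$. Two objects are
\emph{far} if their supports are disjoint, and \emph{close} otherwise. Each
object is close to $O(1)$ objects.

In the positive case fix a satisfying assignment $x^*$ of $\varphi$, and define
a \emph{random solution} as follows. Choose $y'$, the permutations and the
padding uniformly and independently. Put $y''=y'\oplus x^*$ and compute $z',z''$
from the first two constraints. All constraints hold, and moreover:
\begin{itemize}
\item[($*$)] The values of pairwise far objects are mutually independent. Each
variable is uniform on its $R$ values, and each constraint is uniform on its
satisfying assignments.
\end{itemize}
Indeed, far objects depend on disjoint sets of random choices. Each of the pairs
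$(y'|_K,\pi_K)$ and $(y''|_K,\pi_K)$ is uniform. Finally, $(z'_K,z''_K)$ is the
image of two distinct points under a uniform permutation.

\smallskip
\emph{Step 2: sets of constraints.} Define
\[
\gamma=\frac{\delta}{18D},\qquad \zeta=\frac{\delta}{24D},\qquad
\ell=\lceil\log_{1+\gamma}\ln(2M)\rceil,\qquad k=R^\ell,
\]
\[
r=\lceil k\ell\log^{c+2}M\rceil,\qquad h=\lceil M/r\rceil,\qquad
\tau_0=\lceil2r\ln(6/\zeta)\rceil,\qquad \tau=2R^5\tau_0.
\]
Then $\ell=O(\log\log M)$, and $k,r,\tau$ are polylogarithmic in $M$. We
construct sets $S_1,\dots,S_h$ such that
\begin{itemize}
\item[(i)] each $S_i$ consists of $O(M/r)$ pairwise far constraints;
\item[(ii)] any $\tau_0$ of the sets together cover all but $\zeta M$
constraints.
\end{itemize}
By greedy coloring and further splitting, partition the constraints into
$\Theta(r^3)$ groups, each consisting of at most $M/r^3$ pairwise far
constraints. For each $i$, select every group independently with probability
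$1/r$. Let $S_i$ consist of the selected constraints that are far from all other
selected constraints. By Chernoff's bound, (i) fails for a given $i$ with
probability $e^{-\Omega(r^2)}$.

A constraint belongs to $S_i$ with probability at least $1/(2r)$. So $\tau_0$
given sets miss at most $\zeta M/2$ constraints in expectation. Changing all
choices for one group changes this number by $O(M/r^3)$. By the bounded
differences inequality, (ii) fails for these sets with probability
$e^{-\Omega(r^3)}$. There are at most $h^{\tau_0}=e^{O(r^2)}$ ways to pick the
sets, so the failure probabilities sum to less than $1$.

There are $2^{\log^{O(1)}M}$ failure events, and each depends on
polylogarithmically many choices. Hence the method of conditional expectations,
with probabilities computed by enumeration, finds the sets deterministically in
time $2^{\log^{O(1)}M}$.

\smallskip
\emph{Step 3: the tree.} A \emph{label} of level $i$ is an assignment to the
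variables of the constraints in $S_i$ that satisfies these constraints. A
\emph{pattern} of length $s$ is a sequence of $s$ pairs (variable, value), with
repetitions allowed. A partial assignment \emph{contains} a pattern if it gives
each listed variable the listed value.

A \emph{test} is a sequence of $k$ patterns of length $\ell$. It is
\emph{admissible} for level $i$ if the variables in its $k\ell$ positions are
pairwise far, and far from all constraints in $S_i$. A uniformly random test is
admissible with probability $1-O((k\ell)^2/M)-O(k\ell/r)\ge1/2$.

The root has no test. For $2\le i\le h$, each node of level $i-1$ has one child
for every test admissible for level $i$. Put
$g=M^2R^{5\max_i|S_i|}=2^{O(h)}$. The constraints in $S_i$ share no variables,
so the number of labels of level $i$ divides $g/M^2$. We distribute these labels
evenly over the $g$ items of each node of level $i$. An item blocks a proper
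descendant if its label contains a pattern from the test of that descendant.

The tree has at most $h(NR)^{k\ell h}=2^{O(M/\log^{c+1}M)}$ nodes, and it can be
constructed within the stated time.

\smallskip
\emph{Step 4: the positive case.} Draw $8g$ independent random solutions, which
will serve as colors. Consider a node and a label carried by $\mu\ge M^2$ of its
items. Call a solution \emph{suitable} for this pair if it extends the label and
contains no pattern from the node's test. By ($*$) and admissibility, this has
probability at least
\[
\frac{\mu}{g}\,(1-R^{-\ell})^k\ge\frac{\mu}{4g}.
\]
By Chernoff's bound, fewer than $\mu$ solutions are suitable with probability at
most $e^{-\mu/4}$. There are $2^{O(M)}$ pairs of a node and a label, so in some
outcome every pair has enough suitable solutions.

Color the $\mu$ items of each pair with distinct suitable solutions. A solution
extends only one label of each level, so it is used at most once per node. Its
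restrictions contain no pattern from the test of any node where it is used.
Hence every color class is independent, and $\chi\le8g$.

\smallskip
\emph{Step 5: the negative case.} We prove by induction on $s$ that
\begin{itemize}
\item[($**$)] any $\tau^s$ labels from distinct levels contain among them at
least $((1+\gamma)N)^s$ different patterns of length $s$.
\end{itemize}
For $s=0$, one label contains the empty pattern. Let $s\ge1$. Call a pair
(variable, value) \emph{popular} if it occurs in at least $\tau^{s-1}$ of the
labels.

Split the labels into $2R^5\tau^{s-1}$ batches of size $\tau_0$. Call a
constraint \emph{frequent} if it is covered by the sets $S_i$ of at least half
of the batches. By (ii), all but $2\zeta M$ constraints are frequent. A frequent
constraint is satisfied by at least $R^5\tau^{s-1}$ labels and has at most $R^5$
assignments. So it has a satisfying assignment consisting of popular pairs.

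Let $N_0$ be the number of variables with no popular value, and $N_2$ the number
with at least two. Variables of the first kind lie in no frequent constraint, so
$N_0\le10\zeta M$. Give each variable a popular value if it has one, and any
value otherwise. Every violated constraint is either not frequent or has a
variable with two popular values. Hence $\delta M\le2\zeta M+DN_2$. The number
of popular pairs is therefore at least
\[
N+N_2-N_0\ge N+\frac{\delta M}{D}-12\zeta M
=N+\frac{\delta M}{2D}\ge(1+\gamma)N.
\]
For each popular pair, apply the induction hypothesis to $\tau^{s-1}$ labels in
which it occurs, and prepend the pair to the resulting patterns. This proves
($**$).

Now fix an independent set and walk down a random path. Suppose that we have met
$\tau^\ell$ items of the set. By ($**$), their labels contain at least a
fraction $(1+\gamma)^\ell/R^\ell\ge\ln(2M)/k$ of all patterns of length $\ell$.
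A uniform test avoids these patterns with probability at most $1/(2M)$, so a
uniform admissible test avoids them with probability at most $1/M$. Thus each
later node of the path holds an item of the set with conditional probability at
most $1/M$. It follows that
$\sigma\le\tau^\ell+h/M=2^{O((\log\log M)^2)}$. \qed

\subsection{Hardness of Approximation}

\noindent\textbf{Proof of Theorem~\ref{th:tree}.} Apply Lemmas~\ref{l:hard},
\ref{l:compile} and~\ref{l:opt} to $\varphi$. The size of the resulting instance
and the time needed to build it are $2^{O(M/\log^{c+1}M)}$. In particular,
$\log(n+m)\le M$. In the positive case $OPT\le16g$. In the negative case
\[
OPT\ge\frac{\beta gh}{16(\sigma+1)}\ge g\,M^{1-o(1)}.
\]
A polynomial time algorithm with ratio
$O(\log^{1-\varepsilon}(n+m))=O(M^{1-\varepsilon})$ would distinguish the two
cases in time $2^{O(M/\log^{c+1}M)}$. This contradicts ETH. \qed

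\section{Jobs with a Perfect Conflict Graph}

We now turn to the larger class of perfect graphs. We first remove the weights
from the lower bound, and then give an algorithm that nearly matches it.

\subsection{Hardness of Approximation}

\begin{theorem}\label{th:perfect}
Assume ETH and let $0<\varepsilon<1$. Neither $P|fix_j|\sum C_j$ nor
$P|fix_j,energy|\sum C_j$ has a polynomial time
$O(\log^{1-\varepsilon}(n+m))$-approximation algorithm on instances with a
perfect conflict graph.
\end{theorem}

\noindent\textbf{Proof.} All weights in Lemma~\ref{l:compile} are integer
multiples of $1/n'$, where $n'=ghm_h/\lambda_1$. Replace each job $j$ by $n'w_j$
copies of duration $p_j$ and weight $1/n'$. Copies of the same job do not
conflict, and copies of different jobs conflict exactly when the originals do.
The new graph arises from a perfect graph by substituting edgeless graphs for
vertices, so it is perfect~\cite{Lovasz}. We realize it with one processor for
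each edge. The size of the instance grows only polynomially.

Property (b) is preserved, since the copies of a job can run together. For
property (c), take a scheduled set of copies of weight $w$ and keep one copy of
each job represented in it. This gives a feasible schedule of original jobs of
weight at least $w$. So Lemma~\ref{l:opt} applies, and we conclude as in
Theorem~\ref{th:tree}. \qed

\subsection{Approximation Algorithm}

As in~\cite{KK}, we compute the durations first and the schedule afterwards.
Suppose for the moment that the durations are given. In each of the following
cases we specify a family $\mathcal Q$ of cliques of the conflict graph and a
factor $\rho$. If every clique of $\mathcal Q$ has total duration at most $L$,
a well-known rule gives a schedule of length at most $\rho L$.

\begin{itemize}
\item \emph{Perfect graphs.} Let $\mathcal Q$ contain all cliques, and let
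$\rho=2\lceil\log_2n\rceil+1$. For $1\le i\le\lceil\log_2n\rceil$, the jobs with
durations in $(2^{-i}L,2^{1-i}L]$ have no clique of size $2^i$. They can be
colored with $2^i$ colors in polynomial time~\cite{GLS}, and hence executed in
time $2L$. The remaining jobs take time at most $L$ in sequence.
\item \emph{Tree instances.} Let $\mathcal Q$ contain, for each processor, the
set of jobs using it, and let $\rho=\log_2m+1$. Execute the jobs that use a
centroid of the tree. Then treat the remaining components recursively and in
parallel.
\item \emph{Jobs with $|fix_j|\le\Delta$.} Take $\mathcal Q$ as in the previous
case, and let $\rho=\Delta$. In a list schedule, one of the processors of a job
is busy at every moment until the job completes.
\end{itemize}

To choose the durations we use an interval-indexed linear program in the style
of~\cite{HSSW,CIS}. The duration of job $j$ is at least
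$(|fix_j|W_j^\alpha/E)^{1/(\alpha-1)}$. Running the jobs in sequence with energy
$E/n$ each gives an upper bound $U$ on the optimum, so $C_j\le U/w_j$ in an
optimal schedule. Let $d$ and $t$ range over the powers of two between the
smallest of these lower bounds and $4\max_jU/w_j$. There are polynomially many
of them. Let $e_{jd}$ be a rational number between the energy of job $j$ at
duration $d$ and twice that energy. With variables $x_{jdt}\ge0$, we solve
\begin{equation}
\sum_{j,d,t}w_j\,t\,x_{jdt}\to\min,
\end{equation}
\begin{equation}
\sum_{d,t}x_{jdt}=1\quad(j\in\mathcal J),\qquad\quad
\sum_{j,d,t}e_{jd}\,x_{jdt}\le2E,
\end{equation}
\begin{equation}\label{e:clique}
\sum_{j\in Q}\sum_d\sum_{t'\le t}d\,x_{jdt'}\le t
\qquad(Q\in\mathcal Q,\ \text{all }t).
\end{equation}
In the first case, separating~\eqref{e:clique} means finding a maximum weight
clique in a perfect graph, which takes polynomial time~\cite{GLS}. So the
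program is solvable in polynomial time in all three cases. Its value is at most
$4\,OPT$. To see this, take an optimal schedule and round the duration of each
job $j$ up to $d$ and the number $2C_j$ up to $t$.

View the optimal values $x_{jdt}$ as a probability distribution on pairs $(d,t)$
for each $j$. Let $\bar t_j$ and $\bar e_j$ be the means of $t$ and $e_{jd}$. By
Markov's inequality, the pairs with $t\le4\bar t_j$ and $e_{jd}\le4\bar e_j$
have probability at least $1/2$. Let $d_j$ be the smallest $d$ and $t_j$ the
largest $t$ among these pairs. Then~\eqref{e:clique} gives
\[
\sum_{j\in Q:\ t_j=t}d_j\le2t\qquad(Q\in\mathcal Q,\ \text{all }t).
\]
So the jobs with $t_j=t$ can be executed with durations $d_j$ in time $2\rho t$.
Executing these groups in increasing order of $t$ yields
$C_j\le4\rho t_j\le16\rho\bar t_j$ and uses energy at most $8E$. Stretching the
schedule by the factor $8^{1/(\alpha-1)}$ restores the budget. The approximation
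ratio is $64\cdot8^{1/(\alpha-1)}\rho$.

For the makespan we use the bound $C_j\le U$ and keep a single value of $t$, the
smallest one for which the program is feasible. At fixed speeds we allow only
$d=p_j$ and drop the energy constraint. We have proved the following.

\begin{theorem}\label{th:alg}
At fixed speeds or under an energy budget, the criteria $C_{\max}$ and
$\sum w_jC_j$ can be approximated in polynomial time within a factor $O(\log n)$
on perfect conflict graphs, $O(1+\log m)$ on tree instances, and $O(\Delta)$
when $|fix_j|\le\Delta$ for all jobs.
\end{theorem}

\begin{corollary}
Problem $P|fix_j,\ |fix_j|=2,energy|\sum C_j$ has a constant factor
approximation algorithm for an arbitrary number of processors.
\end{corollary}

\section*{Conclusion}

Under ETH, the best polynomial time approximation ratio for non-preemptive
dedicated jobs with a chordal or perfect conflict graph is $(\log n)^{1-o(1)}$,
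with or without speed scaling. The constant factors known for two processors and
for a path of processors therefore do not extend to trees.

Three questions remain. We do not know whether the factor $(\log n)^{o(1)}$
between the bounds can be removed, or whether a weaker hypothesis than ETH gives
the same lower bound. Our reduction for the unweighted criterion $\sum C_j$
keeps the graph perfect but not chordal, so a constant factor for this criterion
on tree instances is not excluded.

\end{document}
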